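# Random projection method for stochastic split feasibility problems beyond square-summable step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mini-batch random projection method is known to converge almost surely to a least-squares solution of a stochastic split feasibility problem, when one exists, if $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. We replace square summability by a necessary and sufficient condition for a class of problems that we call cylindrical. The class includes all finite collections of sets given by finitely many convex analytic inequalities, and infinite collections of boxes or of balls with bounded radii. The solution set may be unbounded, and no error bound is assumed. For these problems, with bounded nonzero noise at the solutions and nonincreasing steps, the condition is $\alpha_k\log k\to0$. For a bounded solution set, a flatness condition of order $p>2$ and a finite $p$-th noise moment, we show that $\sum\alpha_k^p<\infty$ can replace square summability. This is sharp in the worst case for nonincreasing steps. Some geometric hypothesis is needed: for two lines and one second-order cone, square summability is necessary.

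## 1 Introduction

Let $A$ be a real $m\times n$ matrix, and let $\{C_i\}_{i\in\mathcal I}$ and $\{Q_j\}_{j\in\mathcal J}$ be possibly infinite collections of nonempty closed convex sets in $\mathbb R^n$ and $\mathbb R^m$. The stochastic split feasibility problem is

$$\text{Find } x\in\cap_{i\in\mathcal I}C_i\ \text{ such that }\ Ax\in\cap_{j\in\mathcal J}Q_j. \tag{SSF}$$

For finite collections this is the problem of Censor et al. [3]. Random projection methods for the case without the sets $Q_j$ were studied in [6, 11, 12]. Yen [18] associated with (SSF) the least-squares problem

$$\min_{x\in\mathbb R^n}\ \mathcal F(x)=\tfrac12\mathbf E\left[\operatorname{dist}^2(x,C_\omega)+\beta\operatorname{dist}^2(Ax,Q_\theta)\right], \tag{SOP}$$

where $\beta>0$ and $\omega,\theta$ are random indices. Denote its solution set by $S_1$. By [18, Theorem 3.2], if $S_1\ne\emptyset$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then the mini-batch random projection method with step sizes $\alpha_k$ converges almost surely to a point of $S_1$. This holds even when (SSF) is inconsistent.

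Cortild, Cartis and Peypouquet [5] proved almost sure weak convergence for random nonexpansive operators in Hilbert space under the same summability conditions. Madariaga [10] treated inconsistent feasibility problems by a stochastic proximal gradient method. Larger steps are classical in stochastic approximation. There the noise condition of Kushner and Clark [7] makes bounded iterates approach a limit set [1], and under suitable assumptions it characterizes convergence to a unique solution [17]. Recently, Nguyen et al. [14] considered $\sum\alpha_k^p<\infty$. They obtain convergence to a unique solution under a drift condition. For nonexpansive operators with a bounded fixed point set, they show that the distance to that set tends to zero.

When $S_1$ is not a singleton and $\sum\alpha_k^2=\infty$, these results do not decide whether the iterates converge or keep moving along $S_1$. Motion of this kind is known to occur for under-relaxed cyclic projections [4].

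We study this question, assuming throughout that $S_1\neq\emptyset$, $\sum\alpha_k=\infty$ and $\sup\alpha_k<2/L$, where $L=1+\beta\|A\|^2$. Let $g$ be the mini-batch gradient at a solution.

1. For cylindrical problems (Definition 2.3 and Lemma 2.4), the iterates converge almost surely to a point of $S_1$ **if and only if** independent copies of $g$ satisfy the Kushner–Clark condition (Theorem 3.3). For $\alpha_k=ak^{-\gamma}$ with $0<\gamma\le1$, this means $\mathbf E\|g\|^{1/\gamma}<\infty$. For bounded nonzero $g$ and nonincreasing steps, it means $\alpha_k\log k\to0$.
2. If $S_1$ is bounded, the problem is flat of order $p>2$ and $\mathbf E\|g\|^p<\infty$, then $\sum\alpha_k^p<\infty$ is sufficient (Theorem 3.6).
3. For finite collections of arbitrary closed convex sets, the condition in item 1 is necessary and sufficient for almost sure convergence of the objective values to the minimum (Theorem 3.7).

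Section 2 contains the geometric lemmas and Section 3 the convergence analysis. Section 4 shows that the geometric hypothesis in item 1 cannot be omitted, and that item 2 is sharp for nonincreasing steps.

## 2 Problem formulation

We assume that $\omega$ and $\theta$ are independent, that the projections onto $C_\omega$ and $Q_\theta$ depend measurably on the indices, and that $\mathcal F$ is finite. Put $\mathcal F^*=\min\mathcal F$ and $\Delta=\mathcal F-\mathcal F^*$. We write $B_r$ for the closed ball of radius $r$ about the origin. The letter $c$ denotes positive constants that may change from line to line.

**Lemma 2.1** (see [13, Theorem 2.1.5]). *Let $h$ be convex with $L$-Lipschitz gradient. Then*

$$\tfrac1{2L}\|\nabla h(x)-\nabla h(y)\|^2\le h(x)-h(y)-\langle\nabla h(y),x-y\rangle\le\tfrac L2\|x-y\|^2, \tag{1}$$

$$\|\nabla h(x)-\nabla h(y)\|^2\le L\langle\nabla h(x)-\nabla h(y),x-y\rangle. \tag{2}$$

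*If also $h\ge0$, then $\|\nabla h\|^2\le2Lh$. Hence $\sqrt h$ is $\sqrt{L/2}$-Lipschitz, and*

$$h(x)\le2h(y)+L\|x-y\|^2. \tag{3}$$

For a closed convex set $C$, the function $\frac12\operatorname{dist}^2(\cdot,C)$ is convex with the 1-Lipschitz gradient $R_C=I-P_C$. Thus

$$F(x,\omega,\theta)=\tfrac12\left[\operatorname{dist}^2(x,C_\omega)+\beta\operatorname{dist}^2(Ax,Q_\theta)\right]$$

is convex with $L$-Lipschitz gradient. Fix a mini-batch size $N\ge1$, and let $f$ be the average of $N$ independent copies of $F(\cdot,\omega,\theta)$. Then $\mathbf Ef=\mathcal F$ and $\mathbf E\nabla f=\nabla\mathcal F$. For $z\in S_1$, define

$$g=\nabla f(z),\qquad D(x)=f(x)-f(z)-\langle g,x-z\rangle.$$

We have $\mathbf Eg=0$, $\mathbf E\|g\|^2\le2L\mathcal F^*$, $D\ge0$ and $\mathbf ED=\Delta$. In particular, $g=0$ if (SSF) is consistent.

Let $T$ be the linear subspace parallel to the affine hull of $S_1$, and let $\Pi$ be the orthogonal projection onto $T$.

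**Lemma 2.2.** *For all $x\in\mathbb R^n$,*

$$\mathbf E\left[\|R_{C_\omega}(x)-R_{C_\omega}(z)\|^2+\beta\|R_{Q_\theta}(Ax)-R_{Q_\theta}(Az)\|^2\right]\le2\Delta(x). \tag{4}$$

*Almost surely, $f$ and $\nabla f$ are constant on $S_1$, $\Pi g=0$, and $D$ and $\nabla D$ vanish on $S_1$. Thus $g$ and $D$ do not depend on the choice of $z$.*

*Proof.* Apply (1), with constant 1, to the two halved squared distances. Take expectations and use $\nabla\mathcal F(z)=0$ to obtain (4).

Applying (4) on a countable dense subset of $S_1$ shows that, almost surely, $R_{C_\omega}(x)$ and $R_{Q_\theta}(Ax)$ are constant on $S_1$. These vectors determine both $F$ and its gradient, so $f$ and $\nabla f$ are constant on $S_1$. Differentiating $f$ along $T$ at a relative interior point of $S_1$ gives $\Pi g=0$. The other assertions follow. □

Constancy of the noise on the solution set is known in greater generality [5, Lemma 2.3]. The orthogonality $\Pi g=0$ uses the fact that $F$ is a sum of squared distances.

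**Definition 2.3.** Let $p>2$. The problem is *flat of order $p$* if, for some $K\ge0$,

$$\|\Pi\nabla\mathcal F(x)\|\le K\Delta(x)^{p-1} \tag{5}$$

for all $x$ in a neighborhood of some relative interior point of $S_1$. It is *cylindrical* if this holds with $K=0$.

From now on we translate the sets so that $0$ is a relative interior point of $S_1$. When (5) is assumed, we take $0$ to be the point in the definition. Thus $S_1\subset T$. We write

$$x=v+w,\qquad v\in T^\perp,\quad w=\Pi x\in T.$$

**Lemma 2.4.** *The problem is cylindrical if $S_1$ is a singleton. It is also cylindrical if each of $\{C_i\}$ and $\{Q_j\}$ is a finite union of collections of the following types:*

*(a) one set $\{h_1\le0,\dots,h_s\le0\}$, where the $h_l$ are convex and real analytic on the whole space;*

*(b) any collection of polyhedra $\{y:\Gamma y\le b\}$ with a common matrix $\Gamma$, for example axis-parallel boxes;*

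*(c) any collection of Euclidean balls with bounded radii;*

*(d) any collection of affine subspaces.*

*Proof.* If $S_1$ is a singleton, then $\Pi=0$.

For the second assertion, choose $r>0$ with $T\cap B_r\subset S_1$ and $(AT)\cap B_r\subset AS_1$. Let $(C,W)$ stand for $(C_\omega,T)$ or $(Q_\theta,AT)$, and put $q=P_C(0)$. By (4), almost surely $R_C$ is constant on $W\cap B_r$. Therefore

$$q+(W\cap B_r)\subset C.$$

We claim that $C$ coincides, within distance $\delta$ of $q$, with a closed convex set $C'$ satisfying $C'+W=C'$, where $\delta>0$ does not depend on the sampled index. If $W=\{0\}$, or in case (d), take $C'=C$. Otherwise we argue as follows.

(a) If $h_l(q)=0$, then $h_l$ attains its maximum over $q+(W\cap B_r)$ at the center. By convexity it vanishes on that set, and by analyticity it vanishes on $q+W$. A finite convex function that is constant on a line is constant on each parallel line [16, Section 8]. So $h_l$ is invariant under $W$. Define $C'$ by the inequalities active at $q$. There are only finitely many sets of this type, so $\delta$ can be chosen uniformly.

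(b) A row $a$ of $\Gamma$ that is not orthogonal to $W$ has slack at least $r\|P_Wa\|$ at $q$. Delete these rows, and take $\delta$ smaller than all the corresponding numbers $r\|P_Wa\|/\|a\|$.

(c) Suppose the radii are at most $\bar r$. Since $q$ is the midpoint of a segment of length $2r$ in $C$, its distance to the boundary is at least $r^2/(2\bar r)$. Take $C'$ to be the whole space.

This proves the claim. If $\|y\|<\delta$, then $\|P_C(y)-q\|<\delta$. So $P_C(y)$ is a local, and hence global, nearest point to $y$ in $C'$. Thus $\operatorname{dist}(\cdot,C)$ agrees near $0$ with a $W$-invariant function. It follows that $\Pi\nabla\mathcal F=0$ near $0$. □

Type (a) includes all polyhedra and all sets given by finitely many convex quadratic or convex polynomial inequalities.

Condition (5) concerns only the mean $\mathcal F$. The next lemma shows that it also controls the samples.

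**Lemma 2.5.** *Assume (5). There are $\delta,c>0$ such that, for all $v\in T^\perp\cap B_\delta$ and $u\in T\cap B_\delta$,*

$$\|\Pi\nabla\mathcal F(v+u)\|+\mathbf E\|\Pi\nabla f(v+u)\|^2\le cK\Delta(v)^{p-1}. \tag{6}$$

*Proof.* Take $\delta$ so small that $T\cap B_{2\delta}\subset S_1$ and (5) holds on $B_{3\delta}$. Let $\bar\Delta(v)=\max\{\Delta(v+u):u\in T\cap B_{2\delta}\}$. By (5),

$$\bar\Delta(v)\le\Delta(v)+2\delta K\bar\Delta(v)^{p-1}.$$

After decreasing $\delta$, we obtain $\bar\Delta(v)\le2\Delta(v)$ for $\|v\|\le\delta$. Put $\tau=K(2\Delta(v))^{p-1}$. Since $\Delta(tv)\le\Delta(v)$ for $t\in[0,1]$,

$$\|\Pi\nabla\mathcal F(tv+u)\|\le\tau\qquad(t\in[0,1],\ u\in T\cap B_{2\delta}). \tag{7}$$

Now let $u,e\in T$ with $\|u\|\le\delta$ and $\|e\|=\delta$. Set $Z_t=\nabla f(tv+u+e)-\nabla f(tv+u)$. By Lemma 2.2, $f(u+e)=f(u)$. Hence

$$\langle\nabla f(v+u),e\rangle\le f(v+u+e)-f(v+u)=\int_0^1\langle Z_t,v\rangle\,dt.$$

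By (2) and (7), $\mathbf E\|Z_t\|^2\le L\langle\mathbf EZ_t,e\rangle\le2L\delta\tau$. Therefore

$$\mathbf E\big[\langle\nabla f(v+u),e\rangle_+^2\big]\le2L\delta^3\tau.$$

Sum over $e=\pm\delta e_i$, where $\{e_i\}$ is an orthonormal basis of $T$. This gives $\mathbf E\|\Pi\nabla f(v+u)\|^2\le4nL\delta\tau$, which together with (7) proves (6). □

**Lemma 2.6** (Robbins and Siegmund [15]). *Let $Y_k,U_k,V_k$ be finite nonnegative random variables, adapted to a filtration $\{\mathcal X_k\}$, with*

$$\mathbf E[Y_{k+1}\mid\mathcal X_k]\le Y_k-U_k+V_k.$$

*Almost surely on the event $\{\sum V_k<\infty\}$, the sequence $Y_k$ has a finite limit and $\sum U_k<\infty$.*

We shall also use this lemma when its inequality is known only on events $G_k\in\mathcal X_k$. Add the term $\mathbf 1_{G_k^c}(\mathbf E[Y_{k+1}\mid\mathcal X_k]+U_k)$, which is finite in our applications, to $V_k$. The conclusion then holds almost surely where $\sum V_k<\infty$ and $G_k$ occurs for all large $k$. We call this the *local form* of the lemma.

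## 3 Algorithm and its convergence analysis

**Algorithm** ([18]). Fix $N\ge1$ and deterministic step sizes $\alpha_k>0$.

**Iter 0:** Choose $x^0\in\mathbb R^n$.

**Iter $k$:** Independently of the past, sample $N$ independent copies $(\omega_k^i,\theta_k^i)$ of $(\omega,\theta)$, and set

$$f_k=\frac1N\sum_{i=1}^NF(\cdot,\omega_k^i,\theta_k^i),\qquad x^k=x^{k-1}-\alpha_k\nabla f_k(x^{k-1}).$$

Our standing assumptions on the steps are

$$\sum_k\alpha_k=\infty,\qquad\bar\alpha:=\sup_k\alpha_k<2/L. \tag{8}$$

Since $x^0$ is arbitrary, finitely many larger steps would not affect the results of this section.

Let $\mathcal X_k$ be the $\sigma$-algebra generated by the samples up to iteration $k$. Let $g_k,D_k$ be the copies of $g,D$ associated with $f_k$. Then $x^k=v^k+w^k$ satisfies

$$x^k=x^{k-1}-\alpha_k\nabla D_k(x^{k-1})-\alpha_kg_k. \tag{9}$$

A *window* is an interval of indices whose step sizes sum to at most 2. A sequence $\{Y_k\}$ is *negligible* if $\sum_{k\in I}\alpha_kY_k\to0$ uniformly over windows $I$ as $\min I\to\infty$. The Kushner–Clark condition for the noise at the solutions is

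$$\{g_k\}\text{ is negligible almost surely.} \tag{KC}$$

It depends only on the step sizes and the law of $g$. If it fails, then by the zero-one law $\{g_k\}$ is almost surely not negligible.

Put $k_0=0$. Let $k_{j+1}$ be the first index for which the *block* $I_j=\{k_j+1,\dots,k_{j+1}\}$ has length $\ell_j:=\sum_{k\in I_j}\alpha_k\ge1$. Then $\ell_j\le3$. Define

$$M_j(Y)=\max_{k\in I_j}\Big\|\sum_{k_j<i\le k}\alpha_iY_i\Big\|.$$

A block is a union of at most two windows, and a window meets at most four blocks. So $Y$ is negligible exactly when $M_j(Y)\to0$. For independent $Y_k$, the Borel–Cantelli lemmas show that this happens almost surely exactly when

$$\sum_j\mathbf P(M_j(Y)>\varepsilon)<\infty\quad\text{for every }\varepsilon>0. \tag{10}$$

Parts (ii) and (iii) of the next lemma are versions of classical facts on delayed sums; compare [1, 8].

**Lemma 3.1.** *Assume that $\mathbf P(g\ne0)>0$.*

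*(i) If (KC) holds, then $\alpha_k\to0$, and every i.i.d. sequence of bounded centered real random variables is almost surely negligible.*

*(ii) If $g$ is bounded and $\alpha_k\log k\to0$, then (KC) holds. Conversely, for nonincreasing steps, (KC) implies $\alpha_k\log k\to0$.*

*(iii) If $\alpha_k=ak^{-\gamma}$ with $0<\gamma\le1$, then (KC) holds if and only if $\mathbf E\|g\|^{1/\gamma}<\infty$.*

*Proof.* (i) Condition (KC) implies $\alpha_kg_k\to0$ almost surely. The second Borel–Cantelli lemma then forces $\alpha_k\to0$.

We use the contraction principle [9, Theorem 4.4]. For independent random signs $\epsilon_i$, vectors $b_i$ in a normed space and $|\lambda_i|\le1$, it states that

$$\mathbf P\Big(\Big\|\sum\epsilon_i\lambda_ib_i\Big\|>t\Big)\le2\,\mathbf P\Big(\Big\|\sum\epsilon_ib_i\Big\|>t\Big).$$

Suppose that $X,Z$ are symmetric real random variables and that $|Z|$ is stochastically dominated by a constant multiple of $|X|$. Couple their absolute values and condition on them. Apply the principle to the vectors of partial sums in a block, with the maximum norm. By (10), almost sure negligibility passes from independent copies of $X$ to independent copies of $Z$.

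Let primes denote independent copies. Take $X$ to be a nondegenerate coordinate of $g-g'$. There are $b>0$ and an integer $s$ with $\mathbf P(|X|\ge b)\ge1/s$. Let $Y$ be bounded and centered, and let $U$ be independent of $(Y,Y')$ and uniform on $\{1,\dots,s\}$. The comparison applies to each $Z=(Y-Y')\mathbf 1_{\{U=l\}}$. Summing over $l$ shows that $\{Y_k-Y_k'\}$ is almost surely negligible. Finally,

$$\mathbf P(M_j(Y)>2\varepsilon)\,\mathbf P(M_j(Y')\le\varepsilon)\le\mathbf P(M_j(Y-Y')>\varepsilon).$$

The second factor on the left tends to 1 by Kolmogorov's inequality, because $\sum_{k\in I_j}\alpha_k^2\to0$. So $Y$ satisfies (10).

(ii) If $\alpha_k\log k\to0$, then $\sum_{k\in I_j}\alpha_k^2=o(1/\log j)$. For bounded $g$, Hoeffding's maximal inequality in each coordinate gives (10).

Conversely, assume (KC), with nonincreasing steps, and suppose that $\alpha_t\ge c/\log t$ for infinitely many integers $t$. Choose a unit vector $e$ and $b>0$ with $\pi:=\mathbf P(\langle g,e\rangle\ge b)\in(0,1)$. Put $s=\lfloor\log t/(2\log(1/\pi))\rfloor$, so that $\pi^s\ge t^{-1/2}$.

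For large $t$, the interval $(t/2,t]$ contains at least $t/(3s)$ disjoint runs of $s$ indices. With probability tending to 1, one of these runs has $\langle g_k,e\rangle\ge b$ throughout. Almost surely this occurs for infinitely many of the chosen $t$. The step sizes in such a run sum to at least $cs/\log t$, which is bounded away from zero. An initial part of the run is then a window that contradicts negligibility.

(iii) Put $q=1/\gamma$. By the Borel–Cantelli lemma, $k^{-\gamma}g_k\to0$ almost surely implies $\mathbf E\|g\|^q<\infty$.

Conversely, assume this moment is finite, and let $\hat g_k=g_k\mathbf 1_{\{\|g_k\|^q\le k\}}$. Almost surely $\hat g_k=g_k$ for all large $k$, and $\mathbf E\hat g_k\to0$. For $Y_k=\hat g_k-\mathbf E\hat g_k$, the inequalities of Doob, Rosenthal and Hölder give

$$\mathbf EM_j(Y)^{2q}\le c\Big(\sum_{I_j}\alpha_k^2\Big)^q+c\sum_{I_j}\alpha_k^{2q}\,\mathbf E\|\hat g_k\|^{2q}\le c\sum_{I_j}\left(\alpha_k^{1+q}+k^{-2}\,\mathbf E\|\hat g_k\|^{2q}\right).$$

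The right side is summable in $j$, since $\sum_kk^{-2}\mathbf E\|\hat g_k\|^{2q}\le2\mathbf E\|g\|^q$. This proves (10) for $Y$, and hence (KC). □

We next derive estimates that do not require the iterates to be bounded. Set

$$X_j=x^{k_j},\quad\eta_j=M_j(g),\quad H_j=\sum_{k\in I_j}\alpha_kD_k,\quad\mathcal E_j=\sum_{k\in I_j}\alpha_kD_k(x^{k-1}).$$

The last assertion of the following proposition is of a standard type [1, 7]. It is needed only in Section 4.

**Proposition 3.2.** *Assume $\mathbf P(g\ne0)>0$ and (KC). Almost surely, $H_j/\ell_j\to\Delta$ uniformly on bounded sets. Moreover, for all large $j$, all $u\in S_1$ and all $k_j\le k\le k_{j+1}$,*

$$\|X_{j+1}-u\|^2\le\|X_j-u\|^2-2\mathcal E_j+2\eta_j\|v^{k_{j+1}}\|+6L\eta_j^2, \tag{11}$$

$$\|x^k-X_j\|^2+H_j(x^k)\le c\,(\mathcal E_j+\eta_j^2). \tag{12}$$

*If $S_1$ is bounded, then $\operatorname{dist}(x^k,S_1)\to0$ almost surely.*

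*Proof.* Since $0\le D(x)\le L\|x\|^2/2$, Lemma 3.1(i) gives $H_j(x)/\ell_j\to\Delta(x)$ almost surely for all rational $x$. The bound $\|\nabla D_k(x)\|\le L\|x\|$ makes the convergence uniform on bounded sets.

Take $j$ so large that $\alpha_k\le1/(2L)$ on $I_j$. Put

$$d_k=\nabla D_k(x^{k-1}),\qquad s_k=\sum_{k_j<i\le k}\alpha_ig_i,\qquad y^k=x^k-u+s_k.$$

By (9), $y^k=y^{k-1}-\alpha_kd_k$. By (1) and Young's inequality,

$$\langle d_k,x^{k-1}-u\rangle\ge D_k(x^{k-1})+\frac{\|d_k\|^2}{2L},\qquad2|\langle d_k,s_{k-1}\rangle|\le\frac{\|d_k\|^2}{2L}+2L\eta_j^2.$$

Consequently,

$$\|y^k\|^2\le\|y^{k-1}\|^2-2\alpha_kD_k(x^{k-1})+2L\alpha_k\eta_j^2.$$

Sum this over $I_j$. Since $s_k\in T^\perp$, we have $\|y^k\|^2\ge\|x^k-u\|^2-2\eta_j\|v^k\|$, and (11) follows.

The bound $\|d_k\|^2\le2LD_k(x^{k-1})$ and the Cauchy–Schwarz inequality give $\|x^k-X_j\|\le\eta_j+\sqrt{6L\mathcal E_j}$. By (3),

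$$H_j(x^k)\le2\mathcal E_j+L\sum_{i\in I_j}\alpha_i\|x^k-x^{i-1}\|^2.$$

These two estimates prove (12).

Finally, suppose $S_1$ is bounded, and let $\rho_j=\operatorname{dist}(X_j,S_1)$. Use (11) with $u=P_{S_1}(X_j)$ and $\|v^{k_{j+1}}\|\le\rho_{j+1}$ to obtain

$$\rho_{j+1}\le(\rho_j^2-2\mathcal E_j)_+^{1/2}+c\eta_j.$$

Fix $\varepsilon>0$. On the compact set $\{\operatorname{dist}(\cdot,S_1)=\varepsilon\}$, the functions $H_j$ are eventually bounded below by a positive constant. By convexity and (12), there is $b\in(0,\varepsilon)$ such that, for large $j$, $\rho_j\ge\varepsilon$ implies $\mathcal E_j\ge b\rho_j$. Hence

$$\rho_{j+1}\le\rho_j-b\,\mathbf 1_{\{\rho_j\ge\varepsilon\}}+c\eta_j,$$

and $\limsup\rho_j\le\varepsilon$. Thus $\rho_j\to0$. Now (11) gives $\mathcal E_j\to0$, and (12) covers the iterates inside the blocks. □

We can now prove the main result.

**Theorem 3.3.** *Assume $S_1\ne\emptyset$ and (8).*

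*(i) If (KC) fails, then with probability one $\{x^k\}$ does not converge to a point of $S_1$.*

*(ii) If (KC) holds, and either the problem is cylindrical or $g=0$ almost surely, then $\{x^k\}$ converges almost surely to a random point of $S_1$.*

*Proof.* (i) Suppose $x^k\to x^\infty\in S_1$ on a sample path. Then $\|\nabla D_k(x^{k-1})\|\le L\|x^{k-1}-x^\infty\|\to0$. Summing (9) over windows shows that $\{g_k\}$ is negligible on that path. If (KC) fails, such paths form a null set.

(ii) The case $g=0$ is the usual Fejér argument. For $u\in S_1$, (2) and convexity give

$$\|x^k-u\|^2\le\|x^{k-1}-u\|^2-\alpha_k(2-\bar\alpha L)D_k(x^{k-1}).$$

Taking expectations shows that $\sum\alpha_k\Delta(x^{k-1})<\infty$ almost surely. The bounded sequence $\{x^k\}$ therefore has a cluster point in $S_1$. Its distance to that point is nonincreasing, so it converges.

Now let the problem be cylindrical, with $\mathbf P(g\ne0)>0$. By Lemma 2.5 with $K=0$, and by continuity, almost surely

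$$\Pi\nabla D_k(v+u)=0\qquad(k\ge1,\ v\in T^\perp\cap B_\delta,\ u\in T\cap B_\delta).$$

Fix a path on which this holds, $\eta_j\to0$, and the conclusions of Lemma 2.2 and Proposition 3.2 hold. By convexity,

$$D_k(v+w)\ge D_k(v)\qquad(v\in T^\perp\cap B_\delta,\ w\in T). \tag{13}$$

Also, (2) at the points $v+w$ and $v+u$ gives

$$\|\Pi\nabla D_k(v+w)\|^2\le L\langle\Pi\nabla D_k(v+w),w-u\rangle.$$

Since $\Pi g_k=0$ and $\alpha_k<2/L$, it follows that

$$\|v^{k-1}\|\le\delta\ \Longrightarrow\ \|w^k-u\|\le\|w^{k-1}-u\|\quad\text{for all }u\in T\cap B_\delta. \tag{14}$$

*Step 1: each excursion from $T$ reduces the norm.* Let $\mu_j=\max_{k_j\le k\le k_{j+1}}\|v^k\|$. We claim that for every $\varepsilon\in(0,\delta]$ there is $\kappa(\varepsilon)>0$ such that, for all large $j$,

$$\mu_j\ge\varepsilon\ \Longrightarrow\ \|X_{j+1}\|^2\le\|X_j\|^2-\kappa(\varepsilon). \tag{15}$$

The function $\Delta$ is positive on the sphere of radius $\varepsilon$ in $T^\perp$. So there is $b>0$ with $H_j\ge b\varepsilon$ on that sphere for all large $j$. Suppose $\mu_j=\|v^k\|\ge\varepsilon$. Convexity, $H_j(0)=0$ and (13) yield

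$$H_j(x^k)\ge\frac{\mu_j}{\varepsilon}H_j\Big(\frac{\varepsilon x^k}{\mu_j}\Big)\ge\frac{\mu_j}{\varepsilon}H_j\Big(\frac{\varepsilon v^k}{\mu_j}\Big)\ge b\mu_j.$$

By (12), $\mathcal E_j\ge b'\mu_j$ for large $j$, where $b'>0$ does not depend on $j$. Taking $u=0$ in (11), we get

$$\|X_{j+1}\|^2-\|X_j\|^2\le-2(b'-\eta_j)\mu_j+6L\eta_j^2\le-b'\varepsilon$$

for large $j$. This proves (15).

*Step 2: $v^k\to0$.* Fix $\varepsilon\in(0,\delta]$. Choose $\varepsilon'\in(0,\varepsilon)$ with $\varepsilon'^2\le\kappa(\varepsilon)/2$, and put

$$\Phi_j=\|w^{k_j}\|^2+\max\{\|v^{k_j}\|^2,\varepsilon'^2\}.$$

Then $\|X_j\|^2\le\Phi_j\le\|X_j\|^2+\varepsilon'^2$. For large $j$ there are three cases.

- If $\mu_j\ge\varepsilon$, then (15) gives $\Phi_{j+1}\le\Phi_j-\kappa(\varepsilon)/2$.
- If $\mu_j<\varepsilon$ and $\|v^{k_{j+1}}\|\le\varepsilon'$, then (14) gives $\Phi_{j+1}\le\|w^{k_j}\|^2+\varepsilon'^2\le\Phi_j$.
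- If $\mu_j<\varepsilon$ and $\|v^{k_{j+1}}\|>\varepsilon'$, then (15), applied with $\varepsilon'$, gives $\Phi_{j+1}=\|X_{j+1}\|^2\le\Phi_j$.

Since $\Phi_j\ge0$, the first case occurs only finitely often. As $\varepsilon$ was arbitrary, $v^k\to0$.

*Step 3: convergence to a solution.* By (14), $\|w^k-u\|^2$ converges for every $u\in T\cap B_\delta$. Taking $u=0$ and $u=\delta e_i$, and subtracting, shows that each coordinate of $w^k$ converges. Hence $x^k$ has a limit $x^\infty$.

Now (11) gives $\mathcal E_j\to0$, and (12) gives $H_j(X_j)\to0$. The locally uniform convergence of $H_j/\ell_j$ implies $\Delta(x^\infty)=0$. □

Combining the theorem with Lemma 3.1 gives explicit criteria.

**Corollary 3.4.** *Assume $S_1\ne\emptyset$, (8) and $\mathbf P(g\ne0)>0$. Let the problem be cylindrical, for example as in Lemma 2.4.*

*(i) Suppose that $g$ is bounded, as it is for finite collections, and that the steps are nonincreasing. Then $\{x^k\}$ converges almost surely to a point of $S_1$ if and only if $\alpha_k\log k\to0$.*

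*(ii) Suppose that $\alpha_k=ak^{-\gamma}$ with $0<\gamma\le1$. Then the same convergence holds if and only if $\mathbf E\|g\|^{1/\gamma}<\infty$. In particular, it always holds for $\gamma=1/2$.*

For problems that are only flat of order $p$, the monotonicity (14) holds up to an error. The next proposition shows that this error is summable. It needs no growth condition on $\mathcal F$.

**Proposition 3.5.** *Let $S_1$ be nonempty and bounded, and let $p>2$. Assume (8), $\sum\alpha_k^p<\infty$ and $\mathbf E\|g\|^p<\infty$. Then, almost surely,*

$$\operatorname{dist}(x^k,S_1)\to0\qquad\text{and}\qquad\sum_k\alpha_k\Delta(x^{k-1})^{p-1}<\infty.$$

*Proof.* The sublevel sets $S^\lambda=\{\Delta\le\lambda\}$ are compact, because $\Delta$ is convex and $S_1$ is bounded. Define

$$\chi(t)=\min(t,1)^{p-2},\qquad\phi(t)=\int_0^t\chi(s)\,ds,\qquad\Psi(x)=\int_0^1\operatorname{dist}^2(x,S^\lambda)\,d\chi(\lambda).$$

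Then $\phi(t)=\int_0^1(t-\lambda)_+\,d\chi(\lambda)\ge t\chi(t)/(p-1)$.

Let $G=\nabla f(x)$ and $x^+=x-\alpha G$. By (3), both $\Delta(x)$ and $\Delta(x^+)$ are at most $\Theta:=2\Delta(x)+L\alpha^2\|G\|^2$. For every $\lambda>0$,

$$\operatorname{dist}^2(x^+,S^\lambda)\le\operatorname{dist}^2(x,S^\lambda)-2\alpha\langle G,x-P_{S^\lambda}x\rangle+\alpha^2\|G\|^2\mathbf 1_{\{\lambda<\Theta\}}.$$

Indeed, all terms vanish if $\lambda\ge\Theta$, and otherwise the right side equals $\|x^+-P_{S^\lambda}x\|^2$. Convexity gives $\langle\nabla\mathcal F(x),x-P_{S^\lambda}x\rangle\ge(\Delta(x)-\lambda)_+$. Integrating in $\lambda$ and taking expectations, we obtain

$$\mathbf E\Psi(x^+)\le\Psi(x)-2\alpha\phi(\Delta(x))+\alpha^2\,\mathbf E[\|G\|^2\chi(\Theta)].$$

If $\Delta(x)\ge1$, the last term is at most $2L\alpha^2\mathcal F(x)\le c\alpha^2\phi(\Delta(x))$.

If $\Delta(x)<1$, then $x$ lies in a fixed compact set, so $\mathbf E\|G\|^p\le c$. We have $\chi(s+t)\le2^{p-2}(\chi(s)+\chi(t))$ and $\chi(t)\le t^{(p-2)/2}$. The last term is therefore at most $c\alpha^2\Delta(x)^{p-2}+c\alpha^p$. Its first part is at most $\alpha\phi(\Delta(x))$ when $\Delta(x)\ge c(p-1)\alpha$, and is $O(\alpha^p)$ otherwise.

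Thus, from some deterministic index on,

$$\mathbf E[\Psi(x^k)\mid\mathcal X_{k-1}]\le\Psi(x^{k-1})-\alpha_k\phi(\Delta(x^{k-1}))+c\alpha_k^p.$$

By Lemma 2.6, almost surely $\Psi(x^k)$ converges and $\sum\alpha_k\phi(\Delta(x^{k-1}))<\infty$. So $\Delta(x^k)\to0$ along a subsequence. By compactness and the bound $\Psi\le\operatorname{dist}^2(\cdot,S_1)$, the limit of $\Psi(x^k)$ is zero.

For $0<\lambda\le1$ we have $\chi(\lambda)\operatorname{dist}^2(x,S^\lambda)\le\Psi(x)$. The compact sets $S^\lambda$ decrease to $S_1$ as $\lambda\downarrow0$, so $\operatorname{dist}(x^k,S_1)\to0$. Finally, $\phi(t)=t^{p-1}/(p-1)$ for $t\le1$, which gives the second assertion. □

**Theorem 3.6.** *Let $S_1$ be nonempty and bounded, and let the problem be flat of order $p>2$. Assume (8), $\sum\alpha_k^p<\infty$ and $\mathbf E\|g\|^p<\infty$. Then $\{x^k\}$ converges almost surely to a random point of $S_1$.*

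*Proof.* Take $r>\max_{u\in S_1}\|u\|$, and let $\delta$ be as in Lemma 2.5. For $\delta'\in(0,\delta]$, put $\mathcal N=\{v+w:\|v\|\le\delta',\ \|w\|\le r\}$. If $\delta'$ is small enough, convexity and (6) give

$$\Delta(x)\ge\Delta(v)-cKr\Delta(v)^{p-1}\ge\Delta(v)/2\qquad(x\in\mathcal N).$$

Fix $u\in T\cap B_\delta$. For $x=v+w\in\mathcal N$, let $b$ be the right side of (6), so that $b\le c\Delta(x)^{p-1}$. Set

$$a=\langle\nabla\mathcal F(x)-\nabla\mathcal F(v+u),w-u\rangle\ge0.$$

By (2) and (6),

$$\mathbf E\|\Pi\nabla f(x)\|^2\le2La+2b,\qquad\langle\nabla\mathcal F(x),w-u\rangle\ge a-b(r+\delta).$$

In the expansion of $\mathbf E\|w-\alpha\Pi\nabla f(x)-u\|^2$, the terms involving $a$ therefore contribute $-2\alpha(1-\alpha L)a$. So whenever $x^{k-1}\in\mathcal N$ and $\alpha_k\le1/L$,

$$\mathbf E[\|w^k-u\|^2\mid\mathcal X_{k-1}]\le\|w^{k-1}-u\|^2+c\alpha_k\Delta(x^{k-1})^{p-1}.$$

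By Proposition 3.5, almost surely $x^k\in\mathcal N$ for all large $k$ and the error terms are summable. The local form of Lemma 2.6 shows that $\|w^k-u\|^2$ converges almost surely. Taking $u=0$ and $u=\delta e_i$ shows that $w^k$ converges. Since $\operatorname{dist}(x^k,S_1)\to0$, the theorem follows. □

For finite collections, convergence of the objective values needs neither flatness nor boundedness of $S_1$. The proof uses a dimension-counting argument in the spirit of the fixed-dimension last-iterate analysis of the subgradient method [2].

**Theorem 3.7.** *Let $\mathcal I$ and $\mathcal J$ be finite, and assume $S_1\ne\emptyset$ and (8). Then $\mathcal F(x^k)\to\mathcal F^*$ almost surely if and only if (KC) holds.*

*Proof.* The random function $f$ takes finitely many values $h_s$, with probabilities $\pi_s>0$. In particular, $0\le f_k\le c\mathcal F$ and $D_k\le c\Delta$.

Suppose $\Delta(x^k)\to0$. By (4), $h_s(x^k)\to h_s(0)$. Also $h_s(x^k)-h_s(0)-\langle\nabla h_s(0),x^k\rangle\to0$. Hence the projection of $x^k$ onto the span of the vectors $\nabla h_s(0)$ tends to zero. Moreover, $\nabla D_k(x^{k-1})\to0$. Projecting (9) onto this span and summing over windows proves (KC).

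Conversely, assume (KC). By Theorem 3.3 we may suppose $\mathbf P(g\ne0)>0$. By Lemma 3.1(i), $\alpha_k\to0$, and almost surely all the sequences $\mathbf 1_{\{f_k=h_s\}}-\pi_s$ are negligible. Fix such a path.

In this proof we use shorter blocks. Given $\ell\in(0,1]$, divide the large indices into consecutive blocks $I_j$ of lengths $\ell_j\in[\ell,2\ell]$. Let $X_j$ be the iterate just before $I_j$. We have $\|x^k-x^{k-1}\|\le c\alpha_k\sqrt{\mathcal F(x^{k-1})}$, and $\sqrt{\mathcal F}$ is Lipschitz. The discrete Gronwall inequality gives $\|x^k-X_j\|\le c\ell\sqrt{\mathcal F(X_j)}$ on $I_j$. By Lemma 2.1,

$$|\mathcal F(x^k)-\mathcal F(X_j)|+|f_k(x^{k-1})-f_k(X_j)|\le c\ell\,\mathcal F(X_j)\qquad(k\in I_j),$$

with $c$ independent of $\ell$. Negligibility of the indicators gives $\sum_{I_j}\alpha_kf_k(y)=(\ell_j+o(1))\mathcal F(y)$, uniformly in $y\in\mathbb R^n$. Now sum over $I_j$ the inequality

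$$\|x^k-y\|^2\le\|x^{k-1}-y\|^2-2\alpha_k\left[(1-L\alpha_k)f_k(x^{k-1})-f_k(y)\right].$$

It follows that for each $\zeta\in(0,1)$ we can choose $\ell$ so that, for all large $j$, all $k\in I_j$ and all $y$,

$$\mathcal F(x^k)\le(1+\zeta)\mathcal F(X_j), \tag{16}$$

$$\|X_{j+1}-y\|^2\le\|X_j-y\|^2-2\ell_j\left[(1-\zeta)\mathcal F(X_j)-(1+\zeta)\mathcal F(y)\right]. \tag{17}$$

Suppose there are numbers $\mathcal F^*<a<b<\limsup\mathcal F(x^k)$. Put $d=(b-a)/(n+2)$, and choose $\zeta$ with

$$(1+\zeta)\mathcal F^*<(1-\zeta)a,\qquad(1+\zeta)b<\limsup\mathcal F(x^k),\qquad8\zeta b<d.$$

By (17) with $y=0$, and by (16), there are arbitrarily large indices $j'<J$ with $\mathcal F(X_{j'})<a$ and $\mathcal F(X_J)>b$.

For $i=0,\dots,n+1$, put $a_i=a+id$. Let $j_i$ be the least index such that $\mathcal F(X_j)\ge a_i$ for all $j_i\le j\le J$, and put $y_i=X_{j_i}$. Then $j_i>j'$, and (16) gives $\mathcal F(y_i)\le(1+\zeta)a_i<b$. So $j_i<J$, and $t_i:=\sum_{j_i\le j<J}\ell_j>0$. For $l\le i$, summing (17) from $j_i$ to $J-1$ with $y=y_l$ yields

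$$\|X_J-y_l\|^2\le\|y_i-y_l\|^2-2t_i\left[(i-l)d-4\zeta b\right].$$

Add this inequality for $l<i$ to the one for $l=i$. We obtain

$$\langle y_i-X_J,\,y_l-X_J\rangle\le-t_i(d-8\zeta b)<0\qquad(l<i).$$

But $\mathbb R^n$ contains at most $n+1$ vectors with pairwise negative inner products, and we have found $n+2$. Hence $\mathcal F(x^k)\to\mathcal F^*$. □

## 4 Examples

We give two examples that show the limits of Theorems 3.3 and 3.6. In both, $x=(v,w)\in\mathbb R^2$, $\beta=1$, $L=2$, and $N$ is arbitrary. We assume $\alpha_k\le1/2$ and $\sum\alpha_k=\infty$. The symbol $\xi_k$ denotes the average of $N$ independent random signs sampled at iteration $k$.

**Lemma 4.1.** *Let $b\ge1$, and let $\mathcal R\subset\{|v|\le b\}$ be a Borel set. Suppose that, whenever $x^{k-1}\in\mathcal R$,*

$$v^k=(1-\alpha_kc_k)v^{k-1}+\alpha_k\xi_k, \tag{18}$$

*where $c_k\in[1,2]$ and $\xi_k$ is independent of $(\mathcal X_{k-1},c_k)$. Let $p\ge2$ and $\sum\alpha_k^p=\infty$, with nonincreasing steps if $p>2$. Then, almost surely on the event that $x^k\in\mathcal R$ for all large $k$,*

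$$\sum_k\alpha_k|v^{k-1}|^{2p-2}=\infty.$$

*Proof.* Put $Y_k=\alpha_{k+1}^{p-2}(b^2-|v^k|^2)_+$. If $x^{k-1}\in\mathcal R$, then $|v^k|\le b$ and

$$\mathbf E[|v^k|^2\mid\mathcal X_{k-1}]\ge(1-4\alpha_k)|v^{k-1}|^2+\alpha_k^2/N.$$

Therefore

$$\begin{aligned}\mathbf E[Y_k\mid\mathcal X_{k-1}]&\le Y_{k-1}-\frac{\alpha_k^p}{N}+4\alpha_k^{p-1}|v^{k-1}|^2\\&\le Y_{k-1}-\frac{\alpha_k^p}{2N}+4(8N)^{p-2}\alpha_k|v^{k-1}|^{2p-2}.\end{aligned}$$

For the second inequality, distinguish whether $|v^{k-1}|^2\le\alpha_k/(8N)$. Since $\sum\alpha_k^p=\infty$, the local form of Lemma 2.6 proves the assertion. □

**Example 4.2** (square summability is necessary for general convex sets). Let $C_{\pm1}=\{v=\pm1\}$ be sampled with equal probabilities. Take $A(v,w)=(v,w,0)$ and the single translated second-order cone

$$Q=\{y\in\mathbb R^3:\ y_1^2\le2y_2(y_3-1),\ y_2\ge0,\ y_3\ge1\}.$$

*Then $S_1=\{0\}\times[0,\infty)$. If $\sum\alpha_k^2=\infty$, then $w^k\to+\infty$ almost surely, for every starting point.*

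*Proof.* The function $h(x)=\frac12\operatorname{dist}^2(Ax,Q)$ is half the squared Frobenius distance from

$$\begin{pmatrix}w&v/\sqrt2\\v/\sqrt2&-1\end{pmatrix}$$

to the positive semidefinite cone. The eigenvalues of this matrix are

$$\lambda_\pm=\tfrac12(w-1\pm\rho),\qquad\rho=\sqrt{(w+1)^2+2v^2}.$$

Both are nondecreasing in $w$, and $\lambda_-\le-1$. Hence $h=\frac12\lambda_-^2+\frac12\min(\lambda_+,0)^2$. Since $\mathcal F=\frac12(1+v^2)+h$, the formula for $S_1$ follows. Moreover, $\partial_wh\le0$ everywhere, and for $v\ne0$,

$$-\partial_wh\ge\partial_w\lambda_-=\frac12\Big(1-\frac{w+1}{\rho}\Big)\ge\frac{v^2}{2\rho^2}. \tag{19}$$

The function $h$ is convex and even in $v$, with 1-Lipschitz gradient. So $\partial_vh$ is $v$ times a factor in $[0,1]$, and (18) holds everywhere. In particular, $|v^k|\le b:=\max(1,|v^0|)$ for all $k$. Lemma 4.1 with $p=2$ gives $\sum\alpha_k|v^{k-1}|^2=\infty$ almost surely.

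The sequence $w^k=w^{k-1}-\alpha_k\partial_wh(x^{k-1})$ is nondecreasing. If it were bounded, (19) would make the preceding series finite. Hence $w^k\to+\infty$. □

Together with [18, Theorem 3.2], this shows that the iterates for this problem converge if and only if $\sum\alpha_k^2<\infty$. By Theorem 3.7, the objective values still converge to $\mathcal F^*$ whenever $\alpha_k\log k\to0$.

The second example borrows the idea of faces with alternating slopes from Cominetti, Roshchina and Williamson [4]. Here the step sizes are prescribed in advance.

**Example 4.3** (sharpness of Theorem 3.6). *Let $p>2$, and let the steps be nonincreasing with $\sum\alpha_k^p=\infty$. Fix $N$ and $x^0$. There is a problem, flat of order $p$ and with $S_1$ and $g$ bounded, for which almost surely $\{x^k\}$ does not converge to a point of $S_1$.*

*Proof.* Take $A(v,w)=v$, and sample $Q_{\pm1}=\{\pm1\}$ with equal probabilities. Let $\varepsilon_j=2^{-j}$, and let $\sigma_j\in\{-1,1\}$ be signs to be chosen. The first collection consists of

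$$C_0=\{|w|\le1\},\qquad C_{j,\pm}=\{\pm v\le\varepsilon_j(2+\sigma_jw)\}\quad(j\ge1).$$

Give $C_0$ probability $1/2$. Give each $C_{j,\pm}$ a probability $\pi_j$ proportional to $\varepsilon_j^{2p-4}$. Then

$$\mathcal F=\frac{1+v^2}{2}+\frac{(|w|-1)_+^2}{4}+\sum_{j,\pm}\pi_j\frac{\big(\pm v-\varepsilon_j(2+\sigma_jw)\big)_+^2}{2(1+\varepsilon_j^2)}.$$

Thus $S_1=\{0\}\times[-1,1]$, $\Delta\ge v^2/2$ and $g_k=(-\xi_k,0)$. For $|w|\le1$,

$$|\partial_w\mathcal F|\le|v|\sum_{\varepsilon_j<|v|}\pi_j\varepsilon_j\le c|v|^{2p-2}.$$

So the problem is flat of order $p$ for every choice of signs.

If (KC) fails, Theorem 3.3(i) finishes the proof. Assume that it holds. By Proposition 3.2, $\operatorname{dist}(x^k,S_1)\to0$ almost surely for every choice of signs.

First suppose that $\sigma_j=1$ for all but finitely many $j$. Let

$$\mathcal R=\{|v|\le v_0,\ -3/2\le w\le1/2\},$$

where $v_0\in(0,1]$ is so small that every half-plane with $\sigma_j=-1$ contains $\mathcal R$. When $x^{k-1}\in\mathcal R$, formula (18) holds and $0\le w^k-w^{k-1}\le1/4$.

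For $x\in\mathcal R$ with $v\ne0$, choose $j$ with $|v|/10<\varepsilon_j\le|v|/5$. One of the sets $C_{j,\pm}$ does not contain $x$, so $\sigma_j=1$ and $|v|-\varepsilon_j(2+w)\ge|v|/2$. Hence $-\partial_w\mathcal F\ge c|v|^{2p-2}$ on $\mathcal R$.

Apply the local form of Lemma 2.6 to $(1-w^k)_+$. It gives $\sum\alpha_k|v^{k-1}|^{2p-2}<\infty$ almost surely on the event that the iterates eventually stay in $\mathcal R$. By Lemma 4.1 this event is null. Since the iterates approach $S_1$, almost surely $w^k>1/2$ infinitely often. By symmetry, if $\sigma_j=-1$ for all but finitely many $j$, then almost surely $w^k<-1/2$ infinitely often.

We now choose the signs inductively. Start with $t_0=J_0=0$ and $\sigma^{(1)}\equiv-1$. Suppose that $\sigma^{(l)}$ is eventually equal to $(-1)^l$. Choose $t_l>t_{l-1}$ so that, for these signs, the event

$$\Omega_l=\{(-1)^lw^k>1/2\ \text{ for some }k\in(t_{l-1},t_l]\}$$

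has probability at least $1-2^{-l}$. Then choose $J_l>J_{l-1}$ so that the probability of sampling any $C_{j,\pm}$ with $j>J_l$ in the first $t_l$ iterations is at most $2^{-l}$. Let $\sigma^{(l+1)}$ agree with $\sigma^{(l)}$ up to $J_l$ and equal $(-1)^{l+1}$ afterwards.

The limiting sequence $\sigma$ agrees with $\sigma^{(l)}$ up to $J_l$. Running both problems with the same sampled indices shows that $\mathbf P(\Omega_l)\ge1-2^{1-l}$ for the signs $\sigma$. By the Borel–Cantelli lemma, almost surely $\limsup w^k\ge1/2$ and $\liminf w^k\le-1/2$. □

## 5 Conclusion

For inconsistent problems, the step sizes that guarantee convergence of the random projection method depend on the geometry near the solution set. Take bounded noise and $\alpha_k=ak^{-\gamma}$ with $0<\gamma\le1$. The exact ranges that guarantee almost sure convergence to a solution throughout each class are as follows.

| Class of problems with $S_1\ne\emptyset$ | Range | Sufficiency | Necessity |
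|---|---|---|---|
| All problems | $\gamma>1/2$ | [18] | Example 4.2 |
| Flat of order $p$, with $S_1$ bounded | $\gamma>1/p$ | Theorem 3.6 | Example 4.3 |
| Cylindrical | every $\gamma>0$ | Theorem 3.3 | no restriction |

For cylindrical problems, Theorem 3.3 decides convergence to a solution for every deterministic step sequence satisfying (8). We have not determined whether boundedness of $S_1$ can be removed from Theorem 3.6.
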